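# Lower bounds for feasible descent methods for sufficient linear complementarity problems with arbitrary search directions and monotone merit functions

Claude

*Autonomous unpublished manuscript*

**Highlights**

- The worst-case number of feasible straight steps under a bound on the duality gap is determined exactly.
- One $P$-matrix problem has, for every monotone merit function of the complementarity products, a starting point from which descent needs exponentially many steps.
- The search directions are arbitrary, and no neighbourhood of the central path is prescribed.

*2000 MSC:* 90C33, 90C51

*Keywords:* Sufficient linear complementarity problems; Interior-point algorithms; Algebraically equivalent transformations; Handicap; Lower bounds

## Abstract

We ask whether a better search direction, or a better measure of progress, can remove the handicap $\kappa$ from the complexity of feasible interior-point algorithms (IPAs) for sufficient linear complementarity problems (LCPs). First, suppose that the duality gap may at no point of the trajectory exceed $\Gamma\ge1$ times its initial value. We prove that the worst-case number of straight steps needed to solve a strictly feasible $P_*(\kappa)$-LCP is exactly
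$$\left\lceil \frac{\arcsin\big(1/\sqrt{\Gamma}\big)}{2\arcsin\big(1/\sqrt{1+4\kappa}\big)}\right\rceil .$$
Second, for every $m\ge2$ we construct a $P$-matrix LCP of size $3m+3$ and polynomial bit length with the following property. Take any continuous increasing merit function of the products $x_is_i$, even one chosen with knowledge of the solution. Then there is a strictly feasible starting point, in general badly centred, from which every feasible descent trajectory needs at least $2^m-2$ straight steps. We apply both results to IPAs based on algebraically equivalent transformations (AETs) with bounded corrector steps.

## 1. Introduction

Linear complementarity problems (LCPs) include linear and convex quadratic programming, see [1]. Kojima et al. [2] introduced the $P_*(\kappa)$-matrices and solved the corresponding LCPs by an interior-point algorithm (IPA) in $O((1+\kappa)\sqrt n L)$ iterations, where $L$ is the bit length of the data. By a theorem of Väliaho [3], the union of these classes is the class of sufficient matrices. The smallest admissible $\kappa$ is called the handicap, and it can be exponentially large [4]. Hence, this bound is not polynomial in the input size.

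Much of the later work concerns the search direction. Lešaja and Roos [5] used kernel functions, and Darvay et al. [6] applied the algebraically equivalent transformation (AET) technique of Darvay [7]. Illés, Rigó and Török [8] made the AET function an input of a predictor-corrector IPA. All of these bounds are linear in $\kappa$.

In the experiments of [8], however, the handicap had little effect. The test matrices were obtained by rescaling one coordinate of a positive semidefinite matrix. The authors suggested that this scalability may explain the results, and they asked for test problems that cannot be scaled to $\kappa=0$.

Two recent papers improve the upper bounds. Ma, Végh and Vladu [9] reduce the duality gap by a constant factor in $O(n^{9/8}\sqrt{1+\kappa})$ Newton steps, and they raise the prospect of a logarithmic dependence on $\kappa$. E.-Nagy and Végh [10] replace the handicap by its infimum over all diagonal scalings. This amounts to measuring progress by the best weighted duality gap. They also give $3\times3$ matrices for which the infimum is large, but a large parameter does not by itself force many iterations.

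The closest lower bounds that we know of concern linear programming. Deza et al. [11] used redundant constraints to make the central path long. Allamigeon et al. [12,13] bounded from below the number of segments of any polygonal curve in a neighbourhood of the central path, see also [14]. Some restriction of this kind is essential there, because for a monotone problem the duality gap decreases along the single segment from any feasible point to a solution.

The aim of this paper is to show that sufficient LCPs present an obstacle even when no neighbourhood is prescribed. We count segments as in [12], but we only require that the trajectory is feasible and that a merit function stays bounded along it. There are two main results.

1. When the merit function is the duality gap, we determine the worst-case number of steps exactly (Theorem 3.6). If the gap may not exceed its initial value, this number is asymptotic to $\frac{\pi}{2}\sqrt\kappa$. It is attained from a point of the central path.
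2. We construct an LCP on which every monotone merit function of the products $x_is_i$ has a starting point that forces exponentially many steps (Theorem 4.3). This covers all diagonal scalings and all increasing componentwise transformations of the products. In contrast, if the matrix can be scaled to $\kappa=0$, then one weighted gap admits a single step from every starting point.

Several ingredients come from earlier work. The triangular matrix of Section 3 is Murty's [15]. Lemma 3.3 is a form of the relation between sawtooth functions and the square used by Yarotsky [16]. The upper bound follows a weighted path, as in target-following methods [17]. Odd cyclic $P$-matrices appear in [10,18,19]. Our coupling of three blocks, none of which comes first, was suggested by the three-party process without causal order described by Baumeler and Wolf [20].

Section 2 defines the trajectories under study and relates them to the AET technique. Sections 3 and 4 prove the two main results. Section 5 applies them to test problems, and Section 6 discusses their limits and lists open questions.

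## 2. Trajectories and merit functions for sufficient linear complementarity problems

We begin with the basic notions.

### 2.1. $P_*(\kappa)$-linear complementarity problems

Given $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the LCP is
$$-M\mathbf x+\mathbf s=\mathbf q,\qquad \mathbf x,\mathbf s\ge\mathbf 0,\qquad \mathbf x\mathbf s=\mathbf 0 .$$
Products and roots of vectors are taken componentwise. We write $\mathbf z=(\mathbf x,\mathbf s)$, and we denote the feasible set by $\mathcal F$ and the set of its positive points by $\mathcal F^+$. The all-ones vector is $\mathbf e$, the unit vectors are $\mathbf e_l$, and $\mathbb R^n_\oplus$ is the nonnegative orthant. The duality gap is $\mathbf x^T\mathbf s$. The $\mu$-center is the feasible point with $\mathbf x\mathbf s=\mu\mathbf e$.

**Definition 2.1** (Kojima et al. [2]). Let $\kappa\ge0$. We call $M$ a $P_*(\kappa)$-matrix if
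$$\mathbf x^TM\mathbf x+4\kappa\sum_{i=1}^n\max\{x_i(M\mathbf x)_i,0\}\ge0\qquad\text{for all }\mathbf x\in\mathbb R^n .\tag{1}$$

Throughout the paper we use
$$\rho=\sqrt{1+4\kappa}.$$
Positive semidefinite matrices need not be symmetric. We rely on two known facts.

- If $M$ is a $P_*(\kappa)$-matrix and $\mathcal F^+\neq\emptyset$, then the LCP has a solution, and for each $\mathbf w>\mathbf 0$ exactly one feasible point satisfies $\mathbf x\mathbf s=\mathbf w$ [2, Section 4].
- $M$ is a $P$-matrix if and only if $\mathbf x(M\mathbf x)\le\mathbf 0$ implies $\mathbf x=\mathbf 0$ [1, Theorem 3.3.4]. Every $P$-matrix is sufficient.

### 2.2. Merit functions and algebraically equivalent transformations

**Definition 2.2.** A *merit function* is a continuous function $\Psi:\mathbb R^n_\oplus\to\mathbb R$ that is nondecreasing in each variable and strictly increasing on each coordinate axis. It is evaluated at $\mathbf w=\mathbf x\mathbf s$.

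Examples are the duality gap and all weighted $\ell_p$-norms of $\mathbf w$. So are $\sum_i\varphi_i(w_i)$ and $\max_i\varphi_i(w_i)$, where the $\varphi_i$ are continuous, strictly increasing and vanish at zero. We do not assume convexity, separability or computability.

**Definition 2.3.** A *trajectory with $K$ steps of order $\nu$* is a continuous curve in $\mathcal F$ consisting of $K$ polynomial arcs of degree at most $\nu$. It is *polygonal* if $\nu=1$. For $\Gamma\ge1$, a trajectory starting at $\mathbf z^0$ is *$(\Psi,\Gamma)$-bounded* if all of its points satisfy
$$\Psi(\mathbf x\mathbf s)\le\Psi(\Gamma\,\mathbf x^0\mathbf s^0).$$

Every descent trajectory for $\Psi$ is $(\Psi,1)$-bounded. The condition has to concern whole steps, since otherwise one could always jump to a solution. We now show that AET-based IPAs satisfy it automatically.

A Newton direction at $\mathbf z\in\mathcal F^+$ solves
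$$-M\Delta\mathbf x+\Delta\mathbf s=\mathbf 0,\qquad \mathbf s\Delta\mathbf x+\mathbf x\Delta\mathbf s=\mathbf a .\tag{2}$$
Let $0\le\xi<1$, and let $\varphi:(\xi^2,\infty)\to\mathbb R$ have a positive derivative. For $\mathbf v=\sqrt{\mathbf x\mathbf s/\mu}>\xi\mathbf e$, the AET technique uses the right-hand side
$$\mathbf a_\varphi=\mu\,\mathbf v f(\mathbf v),\qquad f(t)=\frac{\varphi(1)-\varphi(t^2)}{t\,\varphi'(t^2)} .$$
Note that $f(t)\le0$ for $t\ge1$. Every function in the class of [8] satisfies $|f(t)|\le2c_1|1-t^2|$ with some constant $c_1>0$. We need only the consequence
$$f(t)\le2c_1\qquad\text{for }\xi<t<1.\tag{3}$$

**Definition 2.4.** Let $\beta\ge1$. An *AET method with parameter $\beta$* starts at $\mathbf z^0\in\mathcal F^+$ and generates points of $\mathcal F^+$ by steps $\mathbf z+\alpha\Delta\mathbf z$, where $\alpha\ge0$ and $\Delta\mathbf z$ solves (2). Each step is of one of two types:

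- a predictor step, with any $\mathbf a\le\mathbf 0$;
- a corrector step, with $\mathbf a=\mathbf a_\varphi$, where (3) holds, $1+\alpha c_1\le\beta$ and $0<\mu\le\mu^0:=(\mathbf x^0)^T\mathbf s^0/n$.

The function $\varphi$, the value $\mu$ and the step length may change arbitrarily from step to step.

**Lemma 2.1.** *The polygonal trajectory of an AET method with parameter $\beta$ is $(\|\cdot\|_\infty,\beta^2)$-bounded.*

**Proof.** Let $W=\|\mathbf x^0\mathbf s^0\|_\infty$, so that $\mu\le W$. Consider any point $\mathbf z(\alpha)=\mathbf z+\alpha\Delta\mathbf z$ of a step. The inequality between the arithmetic and geometric means gives
$$\sqrt{x_is_i}\,\sqrt{x_i(\alpha)s_i(\alpha)}\le\frac{s_ix_i(\alpha)+x_is_i(\alpha)}2=x_is_i+\frac{\alpha a_i}2 .$$
If $a_i\le0$, then $x_i(\alpha)s_i(\alpha)\le x_is_i$. If $a_i>0$, then the step is a corrector step and $v_i<1$. In this case
$$\sqrt{x_i(\alpha)s_i(\alpha)}\le\sqrt\mu\left(v_i+\frac{\alpha f(v_i)}2\right)\le\beta\sqrt W .$$
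The claim follows by induction on the steps. □

## 3. The exact number of steps for the duality gap

In this section the merit function is the duality gap. Let
$$\Lambda(\kappa,\Gamma)=\left\lceil\frac{\arcsin(1/\sqrt\Gamma)}{2\arcsin(1/\rho)}\right\rceil .$$
From $t\le\arcsin t\le\pi t/2$ on $[0,1]$ we get
$$\frac{\rho}{\pi\sqrt\Gamma}\le\Lambda(\kappa,\Gamma)\le\left\lceil\frac{\pi\rho}{4\sqrt\Gamma}\right\rceil .\tag{4}$$

### 3.1. Technical lemmas

The first lemma is used for both the upper and the lower bound.

**Lemma 3.1.** *Let $R>0$ and $0\le t''\le t'\le R$. If*
$$\arcsin\frac{t'}R-\arcsin\frac{t''}R\le2\arcsin\frac1\rho,\tag{5}$$
*then*
$$t^2+\rho^2(t'-t)(t-t'')\le R^2\qquad\text{for all }t\in[t'',t'].\tag{6}$$
*If $t'<R$, then (6) also implies (5).*

**Proof.** We may assume $R=1$. Write $t'=\sin(\zeta+\gamma)$ and $t''=\sin(\zeta-\gamma)$, where $0\le\gamma\le\zeta$ and $\zeta+\gamma\le\pi/2$. Then (5) means $\rho\sin\gamma\le1$. Since $t'+t''=2\sin\zeta\cos\gamma$ and $t't''=\sin^2\zeta-\sin^2\gamma$, we have
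$$(t'-t)(t-t'')=(1-t^2)\sin^2\gamma-(t\cos\gamma-\sin\zeta)^2 .\tag{7}$$
Hence, (5) implies (6).

Now suppose that $t'<1$ and that (6) holds. Then $t=\sin\zeta/\cos\gamma$ lies in $[0,1)$. For this $t$ the right-hand side of (7) equals $(1-t^2)\sin^2\gamma\ge0$, so $t\in[t'',t']$. Inequality (6) gives $\rho^2(1-t^2)\sin^2\gamma\le1-t^2$, which is (5). □

Next, we introduce the block from which both families of problems are built. Let $m\ge1$ and
$$T=\begin{pmatrix}1&&&\\2&1&&\\\vdots&\ddots&\ddots&\\2&\cdots&2&1\end{pmatrix}\in\mathbb R^{m\times m},\qquad b_j=2^{m-j}\quad(j=1,\dots,m).$$
Note that $\mathbf y^TT\mathbf y=(\mathbf e^T\mathbf y)^2$. Define
$$\mathcal B=\{(u,\mathbf y,\mathbf r)\in\mathbb R\times\mathbb R^m_\oplus\times\mathbb R^m_\oplus:\ \mathbf r=T\mathbf y+\mathbf b-u\mathbf e\},\qquad \sigma=u-2\mathbf e^T\mathbf y .$$
The following lemma shows that $\sigma$ is close to the parity of $u$ whenever $u$ is an integer in $[0,2^m]$ and $\mathbf y^T\mathbf r$ is small.

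**Lemma 3.2.** *Let $k\in\{0,1,\dots,2^m\}$, and let $\bar k\in\{0,1\}$ be its parity. Every point of $\mathcal B$ satisfies*
$$4\,\mathbf y^T\mathbf r\ge(\sigma-\bar k)^2-(u-k)^2 .$$

**Proof.** Set $k_0=k$, and for $j=1,\dots,m$ let
$$\bar y_j=\max\{k_{j-1}-b_j,0\},\qquad \bar r_j=\max\{b_j-k_{j-1},0\},\qquad k_j=k_{j-1}-2\bar y_j .$$
We have $\bar r_j=\bar y_j+b_j-k_{j-1}$ and $k_{j-1}=k-2\sum_{l<j}\bar y_l$. Thus, $(k,\bar{\mathbf y},\bar{\mathbf r})\in\mathcal B$ and $\bar{\mathbf y}\bar{\mathbf r}=\mathbf 0$.

Moreover, $k_j=\min\{k_{j-1},2b_j-k_{j-1}\}$. By induction, $k_j$ is an integer in $[0,b_j]$ with the same parity as $k$. Since $b_m=1$, we get $k-2\mathbf e^T\bar{\mathbf y}=k_m=\bar k$.

Let $\Delta\mathbf y=\mathbf y-\bar{\mathbf y}$ and $\Delta\mathbf r=\mathbf r-\bar{\mathbf r}$. Then
$$4\Delta\mathbf y^T\Delta\mathbf r=4(\mathbf e^T\Delta\mathbf y)^2-4(u-k)\,\mathbf e^T\Delta\mathbf y=(\sigma-\bar k)^2-(u-k)^2 .$$
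On the other hand, $\Delta\mathbf y^T\Delta\mathbf r=\mathbf y^T\mathbf r-\mathbf y^T\bar{\mathbf r}-\bar{\mathbf y}^T\mathbf r\le\mathbf y^T\mathbf r$. □

**Lemma 3.3.** *Consider a segment in $\mathcal B$ whose endpoints have first coordinates $u',u''\in[0,2^m]$. Every point of the segment satisfies*
$$4\,\mathbf y^T\mathbf r\ge(u'-u)(u-u'')-1 .$$

**Proof.** On $\mathcal B$ we have $4\mathbf y^T\mathbf r=\sigma^2+H$, where $H=4\mathbf b^T\mathbf y-u^2$. At each endpoint, apply Lemma 3.2 with an even $k$ such that $|u-k|\le1$. This gives $H\ge-1$ there. The function $H-(u'-u)(u-u'')$ is affine and agrees with $H$ at the endpoints. Hence, it is at least $-1$ on the whole segment. □

### 3.2. Upper bound

**Lemma 3.4.** *Consider a $P_*(\kappa)$-LCP, a point $\mathbf z^0\in\mathcal F^+$ with duality gap $g_0$, and $\Gamma\ge1$. There is a polygonal trajectory with $\Lambda(\kappa,\Gamma)$ steps from $\mathbf z^0$ to a solution along which the gap is at most $\Gamma g_0$.*

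**Proof.** Let $\mathbf w=\mathbf x^0\mathbf s^0/g_0$, so that $\mathbf e^T\mathbf w=1$. For $t>0$, let $\mathbf z(t)$ be the feasible point with products $t^2\mathbf w$. Let $\mathbf z(0)$ be a solution. Then $\mathbf z(\sqrt{g_0})=\mathbf z^0$.

Take $t'>t''\ge0$, and let $\mathbf z'=\mathbf z(t')$, $\mathbf z''=\mathbf z(t'')$ and $\Delta\mathbf z=\mathbf z''-\mathbf z'$. Since $x_i's_i''+x_i''s_i'\ge2t't''w_i$, we have
$$\Delta x_i\Delta s_i\le(t'-t'')^2w_i .$$
By (1), it follows that $\Delta\mathbf x^T\Delta\mathbf s\ge-4\kappa(t'-t'')^2$.

Let $\alpha\in[0,1]$ and $t=(1-\alpha)t'+\alpha t''$. The gap at $(1-\alpha)\mathbf z'+\alpha\mathbf z''$ equals
$$\begin{aligned}(1-\alpha)(t')^2+\alpha(t'')^2-\alpha(1-\alpha)\Delta\mathbf x^T\Delta\mathbf s&\le t^2+\rho^2\alpha(1-\alpha)(t'-t'')^2\\&=t^2+\rho^2(t'-t)(t-t'').\end{aligned}$$

Set $R=\sqrt{\Gamma g_0}$ and $K=\Lambda(\kappa,\Gamma)$. Join the points $\mathbf z(t_k)$, where
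$$t_k=R\sin\left(\Big(1-\frac kK\Big)\arcsin\frac1{\sqrt\Gamma}\right),\qquad k=0,\dots,K.$$
Consecutive values satisfy (5), so by Lemma 3.1 the gap never exceeds $R^2$. □

This lemma asserts only the existence of a trajectory. It says nothing about the cost of computing the vertices.

### 3.3. Lower bound

Let $p,m\ge1$ be integers with $2^m\ge2\rho\sqrt p$, and let $n=p+m$. Consider the LCP with
$$M=\begin{pmatrix}I_p&0\\[2pt]-\dfrac{2\rho}{\sqrt p}\,\mathbf e\mathbf e^T&T\end{pmatrix},\qquad \mathbf q=\begin{pmatrix}\mathbf 0\\\mathbf b\end{pmatrix}.\tag{8}$$
Write $\mathbf x=(\mathbf d,\mathbf y)$ and $t=\mathbf e^T\mathbf d/\sqrt p$, so that $t^2\le\|\mathbf d\|^2$. For every $\mathbf x\in\mathbb R^n$,
$$\mathbf x^TM\mathbf x+4\kappa\|\mathbf d\|^2=\rho^2\|\mathbf d\|^2-2\rho t\,\mathbf e^T\mathbf y+(\mathbf e^T\mathbf y)^2\ge(\rho t-\mathbf e^T\mathbf y)^2\ge0 .\tag{9}$$
The first $p$ products $x_i(M\mathbf x)_i$ equal $d_i^2$. Hence, $M$ is a $P_*(\kappa)$-matrix.

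At a feasible point we have $\mathbf s=(\mathbf d,\mathbf r)$, $t\ge0$ and $(2\rho t,\mathbf y,\mathbf r)\in\mathcal B$. The $1$-center is obtained by setting $\mathbf d=\mathbf e$ and solving $y_jr_j=1$ for $j=1,\dots,m$ in turn. It has gap $n$ and $t=\sqrt p$.

**Lemma 3.5.** *Let $\Gamma\ge1$, $0\le\epsilon<p$ and $R=\sqrt{\Gamma n+1/4}$. Suppose that a polygonal trajectory with $K$ steps leads from the $1$-center of (8) to a point with gap at most $\epsilon$, and that the gap is at most $\Gamma n$ along it. Then*
$$K\ge\frac{\arcsin(\sqrt p/R)-\arcsin(\sqrt\epsilon/R)}{2\arcsin(1/\rho)} .$$

**Proof.** Let $t_k$ be the minimum of $\sqrt p$ and the value of $t$ at the $k$-th vertex. Then $t_0=\sqrt p$ and $t_K\le\sqrt\epsilon$.

Suppose that $t_{k-1}>t_k$. The $k$-th step contains a segment on which $t$ runs from $t'=t_{k-1}$ to $t''=t_k$. Both $2\rho t'$ and $2\rho t''$ lie in $[0,2^m]$. By Lemma 3.3, on this segment
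$$\Gamma n\ge\|\mathbf d\|^2+\mathbf y^T\mathbf r\ge t^2+\rho^2(t'-t)(t-t'')-\frac14 .$$
This is (6), and $t'\le\sqrt p<R$. Lemma 3.1 gives
$$\arcsin\frac{t_{k-1}}R-\arcsin\frac{t_k}R\le2\arcsin\frac1\rho .$$
The same inequality is trivial if $t_{k-1}\le t_k$. Summing over $k$ proves the lemma. □

The two bounds coincide, which yields the first main result.

**Theorem 3.6.** *Let $\kappa\ge0$ and $\Gamma\ge1$. Consider polygonal trajectories that end at a solution and along which the duality gap is at most $\Gamma$ times its initial value.*

(i) *For every $P_*(\kappa)$-LCP and every strictly feasible starting point, there is such a trajectory with at most $\Lambda(\kappa,\Gamma)$ steps.*

(ii) *There is a $P_*(\kappa)$-LCP and a starting point on its central path for which every such trajectory has at least $\Lambda(\kappa,\Gamma)$ steps.*

**Proof.** Part (i) is Lemma 3.4. For (ii), use Lemma 3.5 with $\epsilon=0$ and $m=\lceil\log_2(2\rho\sqrt p)\rceil$. As $p\to\infty$, we have $\sqrt p/R\to1/\sqrt\Gamma$. The lower bound therefore tends to the quotient whose ceiling is $\Lambda(\kappa,\Gamma)$. For large $p$ it exceeds $\Lambda(\kappa,\Gamma)-1$, and $K$ is an integer. □

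## 4. Lower bound for all merit functions

The difficulty of problem (8) disappears when the first $p$ products are given the weight $\rho^2$, as (9) shows. We now construct a problem for which no change of merit function helps.

The problem has three copies of $\mathcal B$, arranged in a cycle. A tiny violation of complementarity in any one coordinate can move the variable $u$ of some copy to $2^m$. To return in few steps, a trajectory must accept a much larger violation in that copy. This is not permitted if the initial violation lies in the coordinate that the merit function penalizes least.

Let $m\ge2$, $\Gamma\ge1$, $n=3m+3$ and
$$\delta=\frac{2^{-3m-5}}{\Gamma},\qquad \eta=\frac1{16m}.$$
The vector $\mathbf x$ consists of three blocks $(u_i,\mathbf y^i)\in\mathbb R\times\mathbb R^m$, where $i$ is taken modulo $3$. The corresponding blocks $(h_i,\mathbf r^i)$ of $\mathbf s=M\mathbf x+\mathbf q$ are
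$$\begin{aligned}h_i&=\delta(1+u_i)+u_{i+1}-\mathbf e^T\mathbf y^{i+1},\\ \mathbf r^i&=T\mathbf y^i+\mathbf b-u_i\mathbf e .\end{aligned}\tag{10}$$
The entries of $M$ belong to $\{0,\pm1,2,\delta\}$. For integral $\Gamma$, the bit length is $O(n^2+\log\Gamma)$.

**Lemma 4.1.** *The matrix of problem (10) is a $P$-matrix, and $\mathcal F^+$ is dense in $\mathcal F$.*

**Proof.** Suppose that $\mathbf x(M\mathbf x)\le\mathbf 0$, and let $Y_i=\mathbf e^T\mathbf y^i$. Summing over the coordinates of $\mathbf y^i$ gives $Y_i(Y_i-u_i)\le0$. Hence, $u_i-Y_i=\theta_iu_i$ for some $\theta_i\in[0,1]$.

The inequality in the coordinate $u_i$ now reads
$$\delta u_i^2+\theta_{i+1}u_iu_{i+1}\le0 .$$
Thus, if $u_i\ne0$, then $u_{i+1}$ is nonzero and has the opposite sign. This is impossible on a cycle of length three, so every $u_i$ is zero. It remains that $\mathbf y^i(T\mathbf y^i)\le\mathbf 0$. Since $T$ is triangular with positive diagonal, $\mathbf y^i=\mathbf 0$.

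Since $\mathbf q>\mathbf 0$, every small positive $\mathbf x$ is strictly feasible. Density follows from the convexity of $\mathcal F$. □

The unique solution of (10) is therefore $(\mathbf 0,\mathbf q)$, and it is strictly complementary. The next lemma provides the starting points and describes the approximate solutions.

**Lemma 4.2.** *Problem (10) has the following properties.*

(i) *For every $l\in\{1,\dots,n\}$, there is a point $\hat{\mathbf z}^l\in\mathcal F$ with $u_i=2^m$ for some $i$ and with product vector $\omega_l\mathbf e_l$, where $0<\omega_l\le2^{2m+1}\delta$.*

(ii) *Every feasible point with gap at most $\delta/2$ has $u_i<1$ for all $i$.*

**Proof.** (i) Let $\tau=(2^m+1)\delta<1$, and note that $2^m\tau\le2^{2m+1}\delta$. Fix $i$, set $u_i=2^m$ and $\mathbf y^i=2^{m-1}\mathbf e_1$, and let the other two blocks of $\mathbf x$ be zero. Then
$$\mathbf r^i=(0,b_2,\dots,b_m)^T,\qquad \mathbf r^{i+1}=\mathbf r^{i-1}=\mathbf b,$$
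$$h_i=\tau,\qquad h_{i+1}=\delta,\qquad h_{i-1}=\delta+2^{m-1}.$$
This point is feasible, and its only nonzero product is $u_ih_i=2^m\tau$. This settles the case in which $l$ is the coordinate of $u_i$.

Now let $l$ be the coordinate of $y^{i+1}_j$. Modify the above point by setting $\mathbf y^{i+1}=\tau\mathbf e_j$. Then $h_i=0$ and $\mathbf r^{i+1}=\mathbf b+\tau T\mathbf e_j>\mathbf 0$, while all other coordinates are unchanged. The only nonzero product is
$$y^{i+1}_jr^{i+1}_j=\tau(b_j+\tau)\le2^m\tau .$$

(ii) Let $Y=\mathbf e^T\mathbf y^{i+1}$. If $Y>u_{i+1}$, then $\mathbf b\ge\mathbf e$ gives
$$\frac\delta2\ge(\mathbf y^{i+1})^T\mathbf r^{i+1}=Y(Y-u_{i+1})+\mathbf b^T\mathbf y^{i+1}\ge Y .$$
So $u_{i+1}-Y\ge-\delta/2$ in every case, and $h_i\ge\delta u_i$. Hence, $\delta u_i^2\le u_ih_i\le\delta/2$. □

We can now prove the second main result.

**Theorem 4.3.** *Consider problem (10) with $m\ge2$ and $\Gamma\ge1$, and let $\Psi$ be any merit function. Choose an index $l$ that minimizes $\Psi(\eta\mathbf e_l)$. Then every $\mathbf z^0\in\mathcal F^+$ sufficiently close to $\hat{\mathbf z}^l$ has the following property. If a $(\Psi,\Gamma)$-bounded trajectory with $K$ steps of order $\nu$ leads from $\mathbf z^0$ to a point with gap at most $\delta/2$, then*
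$$K\ge\frac{2^m-2}{\nu}.$$

**Proof.** Let $i$ be the block with $u_i=2^m$ at $\hat{\mathbf z}^l$. We have $\Gamma\omega_l\le2^{-m-4}<\eta$, and therefore $\Psi(\Gamma\omega_l\mathbf e_l)<\Psi(\eta\mathbf e_l)$. By continuity, every $\mathbf z^0$ close to $\hat{\mathbf z}^l$ satisfies
$$\Psi(\Gamma\mathbf x^0\mathbf s^0)<\Psi(\eta\mathbf e_l)\qquad\text{and}\qquad u_i^0>2^m-1 .\tag{11}$$
Strictly feasible points of this kind exist by Lemma 4.1.

First, we show that all products stay below $\eta$ on the trajectory. If $x_js_j\ge\eta$ for some $j$, then monotonicity and the choice of $l$ give
$$\Psi(\mathbf x\mathbf s)\ge\Psi(\eta\mathbf e_j)\ge\Psi(\eta\mathbf e_l)>\Psi(\Gamma\mathbf x^0\mathbf s^0),$$
which is excluded. Hence, $(\mathbf y^i)^T\mathbf r^i<m\eta=1/16$ along the whole trajectory.

Next, by (11) and Lemma 4.2(ii), the coordinate $u_i$ starts above $2^m-1$ and ends below $1$. Consider the first times at which it takes the values $k=2^m-1,2^m-2,\dots,1$. They occur in this order. Let $\sigma_i=u_i-2\mathbf e^T\mathbf y^i$. At the time belonging to $k$, Lemma 3.2 yields
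$$|\sigma_i-\bar k|<\frac12 .$$
Thus, the affine function $\sigma_i-\frac12$ is nonzero and alternates in sign at these $2^m-1$ times.

Finally, take the first zero of this function in each of the $2^m-2$ intervals between consecutive times. Assign each zero to the arc traversed immediately before it. On such an arc, $\sigma_i-\frac12$ is a nonzero polynomial of degree at most $\nu$, so the arc receives at most $\nu$ zeros. Therefore, $K\nu\ge2^m-2$. □

The choice $\Gamma=2^n$ keeps the bit length polynomial. Hence, the bound persists even if the merit function may rise to its value at $2^n\mathbf x^0\mathbf s^0$.

**Remark 4.1.** The starting point has to depend on $\Psi$. Let $\mathbf z^0$ be any strictly feasible point of a $P$-matrix LCP, and let $\Delta\mathbf z$ lead from it to the solution. Some product $\Delta x_j\Delta s_j$ is positive. If coordinate $j$ receives a large enough weight, then the weighted gap is convex on this segment. It attains its minimum at the solution, so it is nonincreasing there.

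## 5. Consequences for test problems

The test matrices of [8] have the form $UM_0V$. Here $M_0$ is positive semidefinite and, up to a permutation, $U=\operatorname{diag}(\rho,1,\dots,1)$ and $V=U^{-1}$. The next corollary shows that exchanging $U$ and $V$ can produce exponentially hard problems. The matrix $M_0$ that we use is not symmetric.

**Corollary 5.1.** *Let $n\ge2$, $m=n-1$ and $\rho=2^{n-2}$. Consider the $P_*(\kappa)$-LCP with*
$$M=\begin{pmatrix}1&\mathbf 0^T\\-2^{n-1}\mathbf e&T\end{pmatrix},\qquad\mathbf q=\begin{pmatrix}0\\\mathbf b\end{pmatrix}.$$
*Then $M=VM_0U$ with a positive semidefinite matrix $M_0$. Every polygonal trajectory from the $1$-center to a point with gap at most $1/4$, along which the gap is at most $\Gamma n$, has at least*
$$\frac{\sqrt{1+4\kappa}}{7\sqrt{\Gamma n}}=\frac{2^{n-2}}{7\sqrt{\Gamma n}}$$
*steps. For every AET method with parameter $\beta$, this holds with $\Gamma=\beta^2$.*

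**Proof.** This is problem (8) with $p=1$. By (9), the matrix $U^2M$ is positive semidefinite, and hence so is $M_0=V(U^2M)V=UMV$.

Apply Lemma 3.5 with $\epsilon=1/4$. The numerator is at least $1/(2R)$, the denominator is at most $\pi/\rho$, and $R^2\le9\Gamma n/8$. Since $2\pi\sqrt{9/8}<7$, the bound follows. The last statement is a consequence of Lemma 2.1. □

Here $n=O(\log\kappa)$ and $L=O(n^2)$. Consider a feasible method that takes straight steps from a given central point and lets the gap grow by at most a polynomial factor in $n$ and $L$. By the corollary, it cannot have a step bound of the form $\operatorname{poly}(n,L)\,(1+\kappa)^c$ with $c<1/2$.

**Example 5.1.** The implemented algorithm of [8, Algorithm 5.1] uses step lengths of at most $3$, enforces no neighbourhood, and sets $\mu=10^{-3}\mathbf x^T\mathbf s/n$ after each iteration. For $\varphi(t)=\sqrt t$ and $\varphi(t)=t^2-t+\sqrt t$, inequality (3) holds with $\xi=0$ and $c_1=2$, see [8, Examples 4.1 and 4.2].

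Start this algorithm at the $1$-center. The induction of Lemma 2.1 keeps all products at most $49$, so every updated $\mu$ is below $\mu^0=1$. The algorithm is thus an AET method with $\beta=7$, taking two steps per iteration. For $n=50$, Corollary 5.1 shows that it needs more than $10^{11}$ iterations in exact arithmetic. Scalability to $\kappa=0$ alone therefore cannot explain the small iteration counts reported in [8].

Problem (10) gives test problems for which no diagonal scaling removes the hard starting points.

**Corollary 5.2.** *Let $(M,\mathbf q)$ be problem (10), and let $U$ and $V$ be arbitrary positive diagonal matrices.*

(i) *If $UMV$ is a $P_*(\kappa)$-matrix, then $1+4\kappa>\Gamma(2^m-3)^2$.*

(ii) *The LCP with data $(UMV,U\mathbf q)$ has a strictly feasible point from which every AET method with parameter $\beta\le\sqrt\Gamma$ needs at least $2^m-2$ steps to reduce the gap by the factor $2^n$.*

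**Proof.** The linear map $(\mathbf x,\mathbf s)\mapsto(V^{-1}\mathbf x,U\mathbf s)$ identifies the two feasible sets. It turns the products into $D\,\mathbf x\mathbf s$, where $D=UV^{-1}$.

(i) Apply Theorem 4.3 with $\Psi(\mathbf w)=\mathbf e^TD\mathbf w$, and apply Lemma 3.4 to the scaled problem. Together with (4), they give
$$2^m-2\le\Lambda(\kappa,\Gamma)<\frac\rho{\sqrt\Gamma}+1 .$$

(ii) Apply Theorem 4.3 with $\Psi(\mathbf w)=\|D\mathbf w\|_\infty$. Then $D_{ll}$ is the smallest diagonal entry of $D$. Choose $\mathbf z^0$ so close to $\hat{\mathbf z}^l$ that, in addition, its scaled gap is at most $2D_{ll}\omega_l$. By Lemma 2.1, the trajectory is $(\Psi,\Gamma)$-bounded. Once the scaled gap has been reduced by the factor $2^n$, we have
$$\mathbf x^T\mathbf s\le2^{1-n}\omega_l\le2^{-m-1}\delta\le\frac\delta2 .$$
Hence, Theorem 4.3 gives the claim. □

## 6. Conclusions and further research

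We determined the exact worst-case number of feasible straight steps for $P_*(\kappa)$-LCPs under a bound on the duality gap. For a fixed tolerance $\Gamma$, it grows as the square root of the handicap, whatever search directions are used. We also showed that replacing the gap by another monotone function of the complementarity products cannot give a polynomial bound from all strictly feasible starting points. This holds even if the function is tailored to the problem.

These are lower bounds on trajectories, and they do not show that sufficient LCPs are computationally hard. Indeed, the solutions of our problems are evident from the data. The bounds do not apply to methods that leave the feasible set or restart elsewhere. Theorem 4.3 also does not cover potential functions with barrier terms, or weights chosen after the starting point is known (Remark 4.1).

Three questions remain open.

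1. Can the starting points of Corollary 5.2 be chosen on the central path of each scaled problem?
2. How many steps are needed in the worst case with the best merit function, in terms of the optimized handicap of [10]? Lemma 3.4 gives a square-root upper bound, and we have not shown that this exponent is attained.
3. Can suitable weights be found efficiently from the current iterate, when no fixed merit function works?
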